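\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\argmin}{arg\,min}

\title{Smooth Exact Penalty Functions: A Direct Proof of Exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik proved that a smooth penalty function of Huyer--Neumaier type is locally exact, with an explicit bound on the
penalty parameter, when the objective function is Lipschitz continuous and the constraint is metrically subregular. We
derive this theorem, in the same generality and with the same sharp bound, in a few lines from the definitions. The
proof uses no minimizing sequence, no passage to the limit and no auxiliary minimization problem. We also give short
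proofs of the accompanying results on global exactness and on power-type penalty terms, and remove some of their
assumptions.
\end{abstract}

\section{Introduction}

An exact penalty function turns a solution of a constrained problem into a minimizer of a single penalized problem (see
\cite{Burke} for a survey). The usual price is the loss of differentiability. Huyer and Neumaier \cite{HuyerNeumaier}
found a way around this by treating the weight of a quadratic penalty term as one more unknown. For the problem of
minimizing $f(x)$ subject to $H(x) = 0$, the simplest function of their type is
\begin{equation} \label{Model}
  F_{\lambda}(x, \mu) = f(x) + \frac{1}{\mu} \| H(x) \|^2 + \lambda \mu, \qquad \mu > 0,
\end{equation}
with $F_{\lambda}(x, 0) = f(x)$ for feasible $x$, and $F_{\lambda}(x, 0) = + \infty$ for all other $x$. For $\mu > 0$ it
is as smooth as the data. Yet, under a constraint qualification, a local solution $x^*$ gives a local minimizer
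$(x^*, 0)$ of $F_{\lambda}$ once $\lambda$ is large enough.

Modifications of this construction were studied in \cite{LiuZhao, WangMaZhou}. The main theorem of Dolgopolik's paper
\cite[Theorem~3]{SmoothI} establishes local exactness in arbitrary metric spaces, for a set-valued constraint and
nonlinear penalty terms, and estimates the least admissible $\lambda$. Its proof, which is already much shorter than the
earlier ones, verifies the calmness of a perturbed problem. A second route, the reduction to the standard nonsmooth
penalty function, was developed in \cite{SmoothII}. These two papers are the closest to ours. For the subsequent general
theory see \cite{UnifyingII, Extended}.

Our purpose is to prove the theorem without either intermediate stage. Section~\ref{SctnIdea} explains the idea and its
relation to the known arguments. Section~\ref{SctnGeneral} fixes the definitions and gives a brief derivation of the
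criteria for global exactness from \cite{SmoothI}. The main theorem is Theorem~\ref{ThmLocal} in
Section~\ref{SctnSmooth}. Its proof relies on no other result, either of this article or of the cited ones, and can be
read first.

\section{Which Quantity Should One Estimate?}
\label{SctnIdea}

Let $\Omega$ be the feasible set and $L$ a Lipschitz constant of $f$ near a local solution $x^*$. The proof in
\cite{SmoothI} expresses everything through the distance $d(x, \Omega)$. It needs a local form of Clarke's inequality
\cite[Proposition~2.4.3]{Clarke},
\begin{equation} \label{ClarkeIneq}
  f(x) \ge f(x^*) - L d(x, \Omega).
\end{equation}
Since a nearest feasible point may not exist, one takes a minimizing sequence in $\Omega$, arranges that it stays near
$x^*$, and passes to the limit. One then minimizes a quadratic function of $d(x, \Omega)$ to obtain calmness, and checks
the case $\mu = 0$ separately. In \cite{SmoothII} one minimizes in $\mu$ instead, which turns (\ref{Model}) into
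$f(x) + 2 \sqrt{\lambda} \| H(x) \|$. The exactness of this function has still to be proved, and here the minimizing
sequence appears again (see \cite[Theorem~2.4 and Proposition~2.7]{UnifyingI} and, more recently, \cite{WellPosed}).

We work with the decrease of the objective function. A pair $(x, \mu)$ can violate exactness only if
$f(x) = f(x^*) - L t$ for some $t > 0$. Then $f < f(x^*)$ on the whole open ball of radius $t$ about $x$, so this ball
contains no feasible point. Therefore the \emph{product} of the two penalty terms, in which $\mu$ cancels, is at least a
constant times $\lambda t^2$. Their \emph{sum} is less than $L t$. Comparing the two cancels $t$ and bounds $\lambda$.
No feasible point near $x$ has to be selected.

The underlying facts are classical. The statement about the ball is equivalent to (\ref{ClarkeIneq}), and mirrors the
exclusion of regions in Lipschitz global optimization \cite{Piyavskii, Shubert}. The comparison of sum and product is the
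arithmetic--geometric mean inequality, which is also behind the minimization in $\mu$ in \cite{SmoothII}. Our
contribution is the observation that, once the argument is written in terms of $t$, nothing else is required.

\section{Exactness for a General Perturbation}
\label{SctnGeneral}

We use the framework of \cite{SmoothI}. Let $\Omega \subset A$ be subsets of a topological space $X$, and let
$f \colon X \to \mathbb{R} \cup \{ + \infty \}$ have a finite infimum $f^*$ on $\Omega$. Write $\Omega^*$ for the set of
global solutions of the problem
$$
  \min f(x) \quad \text{subject to} \quad x \in \Omega. \eqno{(\mathcal{P})}
$$
Let $(P, d)$ be a metric space, let $\mu_0 \in P$, and let $g \colon X \times P \to \mathbb{R} \cup \{ + \infty \}$
satisfy
\begin{equation} \label{Perturb}
  g(\cdot, \mu_0) = f \ \text{ on } \Omega, \qquad \argmin_{x \in A} g(x, \mu_0) = \Omega^*.
\end{equation}
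Given a non-decreasing function $\beta \colon [0, + \infty) \to [0, + \infty]$ that vanishes precisely at zero, put
$$
  b(\mu) = \beta(d(\mu, \mu_0)), \qquad F_{\lambda}(x, \mu) = g(x, \mu) + \lambda b(\mu), \qquad \lambda \ge 0.
$$
Throughout, $0 \cdot \infty = 0$, and $B(x, r)$ is the closed ball of radius $r$ about $x$.

\begin{definition}
The penalty function is \emph{exact at} a local solution $x^*$ of $(\mathcal{P})$ with $f(x^*) < + \infty$ if, for some
$\lambda \ge 0$, the pair $(x^*, \mu_0)$ is a local minimizer of $F_{\lambda}$ on $A \times P$. We write $\lambda(x^*)$
for the infimum of these $\lambda$. The penalty function is \emph{globally exact} if, for some $\lambda \ge 0$, the set
of global minimizers of $F_{\lambda}$ on $A \times P$ is nonempty and lies in $A \times \{ \mu_0 \}$.
\end{definition}

In the global setting, too, it is convenient to look only at the pairs that violate exactness
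(cf.~\cite[Proposition~3.2 and Lemma~3.4]{UnifyingII}).

\begin{proposition} \label{PrpSequence}
Let $\Omega^* \ne \emptyset$. The penalty function is globally exact if and only if $F_{\lambda} \ge f^*$ on
$A \times P$ for some $\lambda \ge 0$. If it is not globally exact, but some $F_{\lambda_0}$ is bounded below on
$A \times P$, then there are $(x_n, \mu_n) \in A \times P$, $n \in \mathbb{N}$, such that
\begin{equation} \label{BadSeq}
  F_n(x_n, \mu_n) < f^*, \qquad \mu_n \ne \mu_0, \qquad \mu_n \to \mu_0.
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{Perturb}), $\min_A F_{\lambda}(\cdot, \mu_0) = f^*$ for every $\lambda$. Hence global exactness gives
$F_{\lambda} \ge f^*$ for some $\lambda$. Conversely, this inequality gives $F_{\lambda + 1} = F_{\lambda} + b > f^*$
wherever $\mu \ne \mu_0$, and so global exactness. In the absence of global exactness we can thus choose pairs with
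$F_n(x_n, \mu_n) < f^*$, and necessarily $\mu_n \ne \mu_0$. For $n > \lambda_0$ we have
$(n - \lambda_0) b(\mu_n) < f^* - \inf_{A \times P} F_{\lambda_0}$. Therefore $b(\mu_n) \to 0$, and $\mu_n \to \mu_0$
because $\beta$ is non-decreasing and positive away from zero.
\end{proof}

Both criteria of \cite[Theorem~1 and Corollary~1]{SmoothI} can be read off from (\ref{BadSeq}). The second one is an
instance of the localization principle. We use the familiar cluster point argument (cf.~\cite[Theorem~2.1]{Extended}),
applied to the pairs (\ref{BadSeq}) in place of minimizers of $F_n$. Put $h(\mu) = \inf_{x \in A} g(x, \mu)$.

\begin{theorem} \label{ThmCriteria}
Let $\beta$ be strictly increasing. Global exactness is equivalent to the following three conditions taken together:
\begin{enumerate}
\item $\Omega^* \ne \emptyset$;

\item $F_{\lambda_0}$ is bounded below on $A \times P$ for some $\lambda_0 \ge 0$;

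\item $\liminf_{\mu \to \mu_0} (h(\mu) - h(\mu_0)) / b(\mu) > - \infty$.
\end{enumerate}
If $A$ is compact and $g$ is lower semicontinuous (l.s.c.) on $A \times B(\mu_0, r)$ for some $r > 0$, then
condition~1 holds automatically, and condition~3 can be replaced by exactness at every point of $\Omega^*$.
\end{theorem}

\begin{proof}
Global exactness implies condition~1 by (\ref{Perturb}). The inequality $F_{\lambda} \ge f^* = h(\mu_0)$ of
Proposition~\ref{PrpSequence} then gives conditions 2 and 3, as well as exactness at every point of $\Omega^*$.
Conversely, suppose that conditions 1 and 2 hold and global exactness fails. The pairs (\ref{BadSeq}) satisfy
$h(\mu_n) - h(\mu_0) < - n b(\mu_n)$, so condition~3 fails.

In the compact case $g(\cdot, \mu_0)$ attains its minimum on $A$, which gives condition~1. Moreover, the sequence
(\ref{BadSeq}) has a cluster point $(x^*, \mu_0)$ with $x^* \in A$. Lower semicontinuity yields
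$g(x^*, \mu_0) \le f^*$, so $x^* \in \Omega^*$. For any $\lambda$, every neighbourhood of $(x^*, \mu_0)$ contains a pair
$(x_n, \mu_n)$ with $n \ge \lambda$, at which $F_{\lambda} \le F_n < f^*$. Thus exactness at $x^*$ fails.
\end{proof}

\section{Exactness of Smooth Penalty Functions}
\label{SctnSmooth}

From now on $X$ and $Y$ are metric spaces, $\Phi \colon X \rightrightarrows Y$ has closed values, $y_0 \in Y$, and
$$
  p(x) = d(y_0, \Phi(x)), \qquad \Omega = \{ x \in A \mid y_0 \in \Phi(x) \} = \{ x \in A \mid p(x) = 0 \},
$$
where the distance to the empty set is $+ \infty$. Let $\phi \colon [0, + \infty] \to [0, + \infty]$ be, like $\beta$,
non-decreasing and equal to zero precisely at zero. Take $P = [0, + \infty)$, $\mu_0 = 0$ and
\begin{equation} \label{SmoothPen}
  F_{\lambda}(x, \mu) = \begin{cases}
    f(x) + \frac{1}{\mu} \phi(p(x)^2) + \lambda \beta(\mu), & \text{if } \mu > 0, \\
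    f(x), & \text{if } \mu = 0, \ x \in \Omega, \\
    + \infty, & \text{if } \mu = 0, \ x \notin \Omega.
  \end{cases}
\end{equation}
This is the function of \cite[Section~4]{SmoothI}, and $g = F_0$ satisfies (\ref{Perturb}). One calls $\Phi$
\emph{metrically subregular} with respect to $A$ at $(x^*, y_0)$, where $x^* \in \Omega$, with constant $a > 0$ if
\begin{equation} \label{Subreg}
  p(x) \ge a \, d(x, \Omega) \quad \text{for all } x \in A \text{ near } x^*.
\end{equation}
We now come to the main theorem, \cite[Theorem~3]{SmoothI}.

\begin{theorem} \label{ThmLocal}
Let $x^*$ be a local solution of $(\mathcal{P})$, and assume that
\begin{enumerate}
\item $f$ is finite and Lipschitz continuous near $x^*$ with constant $L \ge 0$;

\item $\Phi$ is metrically subregular with respect to $A$ at $(x^*, y_0)$ with constant $a > 0$;

\item $\phi(s) \ge \phi_0 s$ on $[0, t_0]$ and $\beta(\mu) \ge \beta_0 \mu$ on $[0, \overline{\mu}]$ for some
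$\phi_0, t_0, \beta_0, \overline{\mu} > 0$.
\end{enumerate}
Then $(x^*, 0)$ is a local minimizer of $F_{\lambda}$ on $A \times [0, + \infty)$ for every
$$
  \lambda \ge \overline{\lambda} := \frac{L^2}{4 \phi_0 \beta_0 a^2}.
$$
In particular, the penalty function is exact at $x^*$, and $\lambda(x^*) \le \overline{\lambda}$.
\end{theorem}

\begin{proof}
Choose $r > 0$ so small that $a^2 r^2 \le t_0$ and that the optimality of $x^*$, the Lipschitz condition and
(\ref{Subreg}) hold on $B(x^*, 2r)$. Suppose that $F_{\lambda}(x, \mu) < f(x^*)$ for some $x \in A \cap B(x^*, r)$ and
$\mu \in [0, \overline{\mu}]$. We must show that $\lambda < \overline{\lambda}$.

Since $f(x^*) - L r \le f(x) < f(x^*)$, we have $L > 0$ and $f(x) = f(x^*) - L t$ with $0 < t \le r$. If $d(z, x) < t$,
then $z \in B(x^*, 2r)$ and $f(z) < f(x) + L t = f(x^*)$, so $z \notin \Omega$. Thus $d(x, \Omega) \ge t$, whence
$\mu > 0$ by (\ref{SmoothPen}) and $p(x) \ge a t$ by (\ref{Subreg}). The inequality $F_{\lambda}(x, \mu) < f(x^*)$ now
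gives
\begin{equation} \label{Chain}
  L t > \frac{\phi(a^2 t^2)}{\mu} + \lambda \beta(\mu)
  \ge \frac{\phi_0 a^2 t^2}{\mu} + \lambda \beta_0 \mu
  \ge 2 a t \sqrt{\lambda \phi_0 \beta_0},
\end{equation}
the last step being $u + v \ge 2 \sqrt{uv}$. Dividing by $t$ and squaring, we get $\lambda < \overline{\lambda}$.
\end{proof}

\begin{remark}
The two facts on which the proof rests are themselves special cases of the theorem. Let $C \subset X$ be closed, and
take $A = X$, $Y = \mathbb{R}$, $y_0 = 0$, $\Phi(x) = \{ d(x, C) \}$ and $\phi(s) = \beta(s) = s$. Then $\Omega = C$,
$a = 1$, and for $L > 0$
$$
  F_{L^2/4} \big( x, 2 d(x, C) / L \big) = f(x) + L d(x, C),
$$
so the theorem contains (\ref{ClarkeIneq}). If, further, $X = \mathbb{R}$, $C = \{ 0 \}$ and $f(x) = - 2x$, it says
that $x^2 / \mu + \mu \ge 2x$ for small $x, \mu > 0$. By homogeneity this is the arithmetic--geometric mean inequality.
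In the last example $\overline{\lambda} = 1$ and $F_{\lambda}(x, x) = (\lambda - 1) x$ for $x > 0$, so the bound
$\overline{\lambda}$ cannot be lowered.
\end{remark}

The global counterpart of Theorem~\ref{ThmLocal} is \cite[Theorem~4]{SmoothI}. There $p$ is assumed to be continuous,
$\phi$ l.s.c., and $\beta$ strictly increasing. With the sequence (\ref{BadSeq}) one need not verify that $g$ is l.s.c.,
and of these three assumptions only the lower semicontinuity of $p$ remains.

\begin{theorem} \label{ThmGlobal}
Let $A$ be compact, and let $f$ and $p$ be l.s.c. on $A$. If the assumptions of Theorem~\ref{ThmLocal} hold at every
$x^* \in \Omega^*$, with constants that may depend on $x^*$, then the penalty function (\ref{SmoothPen}) is globally
exact.
\end{theorem}

\begin{proof}
The set $\Omega$ is closed in $A$, so $\Omega^* \ne \emptyset$. Also, $F_0 \ge m := \min_A f > - \infty$ on
$A \times P$. If global exactness fails, Proposition~\ref{PrpSequence} provides pairs (\ref{BadSeq}). They satisfy
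$$
  f(x_n) < f^*, \qquad \phi(p(x_n)^2) < (f^* - m) \mu_n \to 0.
$$
As $\phi$ is non-decreasing and positive away from zero, $p(x_n) \to 0$. A subsequence of $\{ x_n \}$ converges to some
$x^* \in A$, and lower semicontinuity gives $p(x^*) = 0$ and $f(x^*) \le f^*$, that is, $x^* \in \Omega^*$. By
Theorem~\ref{ThmLocal}, $F_{\overline{\lambda}} \ge f^*$ near $(x^*, 0)$ in $A \times P$. Since
$F_n \ge F_{\overline{\lambda}}$ for large $n$, this contradicts (\ref{BadSeq}).
\end{proof}

Finally, fix $\alpha > 0$ and replace the factor $1 / \mu$ in (\ref{SmoothPen}) by $1 / \mu^{\alpha}$. The variable
$\mu$ can again be removed by multiplication. This yields \cite[Theorem~5]{SmoothI}, with an explicit bound and without
the restriction $\gamma > 1/2$ imposed there.

\begin{theorem} \label{ThmPowers}
Let $x^*$ be a local solution of $(\mathcal{P})$ that satisfies assumptions 1 and 2 of Theorem~\ref{ThmLocal}. Let
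$\phi(s) \ge \phi_0 s^{\gamma}$ on $[0, t_0]$ and $\beta(\mu) \ge \beta_0 \mu^{\sigma}$ on $[0, \overline{\mu}]$, where
all constants are positive and $(2 \gamma - 1) \sigma \le \alpha$. Then the modified penalty function is exact at $x^*$,
and
\begin{equation} \label{PowerBound}
  \lambda(x^*) \le \frac{L}{\beta_0} \left( \frac{L}{\phi_0 a^{2 \gamma}} \right)^{\sigma / \alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Take $r$, $(x, \mu)$ and $t$ as in the proof of Theorem~\ref{ThmLocal}, with $r \le 1$. The first inequality in
(\ref{Chain}) did not use the lower bounds on $\phi$ and $\beta$, and now holds with $\mu^{\alpha}$ in the denominator.
Each of its two summands is therefore less than $L t$, so
$$
  L t > \phi_0 (a t)^{2 \gamma} \mu^{- \alpha}, \qquad L t > \lambda \beta_0 \mu^{\sigma}.
$$
Raise the second inequality to the power $k = \alpha / \sigma$ and multiply it by the first. Since $t \le 1$ and
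$2 \gamma \le 1 + k$, we obtain
$$
  (L t)^{1 + k} > \phi_0 a^{2 \gamma} (\lambda \beta_0)^k t^{2 \gamma}
  \ge \phi_0 a^{2 \gamma} (\lambda \beta_0)^k t^{1 + k}.
$$
Cancelling $t^{1 + k}$ shows that such a pair $(x, \mu)$ can exist only when $\lambda$ is less than the right-hand side
of (\ref{PowerBound}).
\end{proof}

\end{document}
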